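# On the convergence of Powell's derivative-free trust region algorithms without bounds on second derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract:** Powell (2011) studied trust region algorithms that minimize a function $F$ of $n$ variables by interpolating $n+1$ of its values, one value being replaced at a time. He proved that $\nabla F(x_k)\to0$ if $F$ is bounded below and the second derivatives of $F$ and of the models are bounded. We prove this limit for the same algorithms when $F$ is bounded below, $\nabla F$ is only uniformly continuous, and the model second derivatives are $o(1/\rho_k)$, where $\rho_k$ is the trust region radius. The limit follows from a bound on every $\|\nabla F(x_k)\|$. Under Powell's assumptions, this bound shows that the greatest gradient norms for the successive radii are square summable. For fixed parameters and a well conditioned initial simplex, the constant of the bound is $n^{O(\log n)}$, whereas Powell's analysis gives $n^{O(n^2)}$. The order $\log n$ of the exponent is attained for a range of parameters that allow two trust region steps between checks on the shape of the simplex. Finally, a modification that lets the radius increase makes $\sum_k\|\nabla F(x_k)\|^{1+1/p}$ finite, when $\nabla F$ is Hölder continuous with a known exponent $p$ and the model second derivatives are $O(\rho_k^{p-1})$.

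**Keywords:** Convergence theory; Derivative free optimization; Lagrange functions; Trust region methods; Uniform continuity.

## 1. Introduction

We consider the algorithms of Powell (2011) for minimizing $F(x)$, $x\in\mathbb R^n$, using function values only. They keep $n+1$ affinely independent points $y_0,\dots,y_n$, where the centre $x_k=y_0$ has the least value of $F$ found so far. They also keep a model

$$Q_k(x)=F(x_k)+g_k^T(x-x_k)+\tfrac12(x-x_k)^TG_k(x-x_k).\tag{1.1}$$

The symmetric matrix $G_k$ is almost unrestricted, and then $g_k$ is fixed by $Q_k(y_i)=F(y_i)$, $i=1,\dots,n$. Steps that reduce $Q_k$ within the trust region are interleaved with single steps that improve the positions of the points. Any decrease in $F$ moves the centre. We call the work with one value of the radius $\rho$ a *stage*.

Powell's Theorem 1 states that $\nabla F(x_k)\to0$ if $F$ is bounded below and both $\nabla^2F$ and $G_k$ are bounded. Our main result, given in Section 7, applies to the same algorithms. It assumes only that $F$ is bounded below and that $\nabla F$ is uniformly continuous, with modulus $\omega$. Let the $j$-th stage have radius $r_j$, let it reduce $F$ by $\Delta_j$, and let $\Omega_j$ be its greatest $\|G_k\|$. We prove that every centre of this stage satisfies

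$$\|\nabla F(x_k)\|\le K\{\omega(r_j)+r_j\Omega_j\}+\omega(s)+6\Delta_j/s\qquad\text{for all }s>0,\tag{1.2}$$

where $K$ depends only on $n$, the parameters and the initial simplex. Hence $\rho_k\|G_k\|\to0$ is sufficient for $\nabla F(x_k)\to0$. Under Powell's own assumptions, (1.2) gives more than the limit: the greatest gradient norms of the stages are square summable.

Most of the work concerns $K$. Powell controls the interpolation points by a lower bound on one determinant. His expressions (5.8) and (5.13) lead to a constant whose logarithm is of order $n^2\log n$ in general. We follow the volumes spanned by all subsets of the gradients of the Lagrange functions. For fixed parameters and a well conditioned initial simplex, this gives $\log K=O(\log^2n)$. Theorem 2 shows that this order cannot be improved when the parameters of Section 2 satisfy $\alpha\le\frac12$, $\beta\ge2$ and $\tau_\alpha\ge2$. Thus, for these parameters, the accuracy at the end of a stage is not bounded by the radius times any polynomial in $n$.

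The related theory of interpolation methods assumes a Lipschitz gradient and bounded model second derivatives. Conn, Scheinberg and Vicente (2009) prove that the whole sequence of gradients tends to zero, using a procedure that may calculate many values of $F$ between trust region steps. Scheinberg and Toint (2010) need fewer special steps and obtain convergence of a subsequence. Chaudhry and Scheinberg (2025) and Chaudhry, Scheinberg and Sun (2026) bound the work of finding one point with $\|\nabla F\|\le\epsilon$ by a polynomial in $n$ times $\epsilon^{-2}$. Their dependence on $n$ is better than ours, but their algorithms reduce the radius only after the interpolation set has passed a test of its geometry, which Powell's algorithms do not require. When exact gradients are available, uniform continuity has long been known to suffice (Moré, 1983).

Several ideas below are borrowed. Lemmas 1, 2, 4 and 5, and the counting of steps in Section 7, adapt arguments of Powell (2011). The use of Hadamard's inequality in Lemma 3 follows the analysis of complete pivoting by Wilkinson (1961), a problem for which Shah and Urschel (2026) have shown that quasi-polynomial growth occurs. The harmonic sum in Lemma 3 and the repeated halving in Theorem 2 are familiar from games in which the fullest of several cups is emptied on each move (Dietz and Sleator, 1987).

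The algorithms are specified in Section 2, and their Lagrange functions are studied in Section 3. Sections 4 and 5 bound the diameter and the thinness of the simplex. Weak and strong convergence are proved in Sections 6 and 7. Section 8 contains examples that limit further improvement. Section 9 treats a modification in which the radius may increase, a possibility that is raised at the end of Powell's paper.

## 2. Specification of the algorithms

We restate Powell's rules, letting $k$ count *attempts* at steps. An attempt is either *taken* or *declined*. If it is taken, then $F(x_k+d_k)$ is calculated and $x_k+d_k$ replaces a point $y_t$ with $1\le t\le n$. The labels $0$ and $t$ are exchanged if $F(x_k+d_k)<F(x_k)$, and a new symmetric matrix $G_{k+1}$ is chosen. If the attempt is declined, the points and the model are unchanged. Powell counts only the steps that are taken, so our sequence of centres differs from his only by repetitions.

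The parameters are $0<\alpha<1$, $\beta>1$, $\gamma>0$ and positive integers $\tau_\alpha$ and $\tau_\beta$. Throughout the $j$-th stage the radius $\rho=\rho_k$ has the value $r_j=10^{1-j}\rho_1$. We let $\eta_k$ be the greatest of the errors $|Q_i(x_i+d_i)-F(x_i+d_i)|$ of the steps already taken in the current stage, with $\eta_k=0$ if there are none.

A *trust region attempt* picks any $d_k$ with $\|d_k\|\le\rho$ whose predicted reduction

$$R_k=Q_k(x_k)-Q_k(x_k+d_k)$$

is at least that of every multiple of $g_k$ of length at most $\rho$. It is taken if and only if

$$R_k>\gamma\eta_k\quad\text{and}\quad\|d_k\|\ge\tfrac12\rho.\tag{2.1}$$

Then $t$ maximizes $|\theta_i|$ over $1\le i\le n$, where $\theta_0,\dots,\theta_n$ are the barycentric coordinates of $x_k+d_k$. The attempt is *successful* if it is taken and $F(x_k)-F(x_k+d_k)\ge0.1R_k$. Otherwise it is *unsuccessful*.

There is one special rule. If at least five steps have been taken in the current stage and $\eta_k=0$, then a trust region step must minimize $Q_k$ exactly in the trust region, and $G_{k+1}=G_k$ is required if $\eta_{k+1}=0$ too.

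Let $\sigma_i$ be the distance from $y_i$ to the hyperplane through the other $n$ points. An *alternative step* for the index $t$ has length $\rho$ and is orthogonal to the hyperplane opposite $y_t$. Either sign is allowed. There are two kinds:

- An *alpha attempt* picks $t\ge1$ with least $\sigma_t$, and is taken if and only if $\sigma_t<\alpha\rho$.
- A *beta attempt* picks $t\in\mathcal B$ with greatest $\|y_t-y_0\|$, and is taken if and only if $\mathcal B$ is not empty and $\|y_t-y_0\|>\beta\rho$.

The set $\mathcal B$ is reset to $\{1,\dots,n\}$ at the start of each stage and at each successful trust region step. The index $t$ is deleted from it whenever $y_t$ is replaced.

The order of the attempts is subject to the following conditions.

1. A stage begins with an alpha attempt and then a trust region attempt.
2. After a trust region attempt, at most one alpha attempt and at most one beta attempt occur before the next trust region attempt or the end of the stage.
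3. If $\tau_\alpha$ trust region steps have been taken since the last alpha attempt, then an alpha attempt precedes the next trust region attempt.
4. A beta attempt precedes the next trust region attempt if the last trust region attempt was unsuccessful. The same applies if $\tau_\beta$ trust region steps have been taken in the stage since its last beta attempt, or since its start.
5. The stage ends when a trust region attempt is unsuccessful and the following beta attempt is declined.

In particular, any three consecutive attempts of a stage include a trust region attempt.

The initial simplex is any nondegenerate one, with $F$ least at $y_0$. We describe it by a number $\nu\ge1$ such that initially $\|y_i-y_0\|\le\nu\rho_1$ and $\sigma_i\ge\rho_1/\nu$, $i=1,\dots,n$. Vector norms are Euclidean and matrix norms are spectral.

We assume that $F$ is bounded below and has a uniformly continuous gradient on a convex set $X$ that contains every point where $F$ is calculated. For example, if $F$ is continuously differentiable and the centres are bounded, then $X$ can be a ball. The modulus

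$$\omega(s)=\sup\{\|\nabla F(x)-\nabla F(y)\|:x,y\in X,\ \|x-y\|\le s\}$$

tends to zero with $s$. It is subadditive because $X$ is convex.

## 3. Some properties of the Lagrange functions

Let $\Lambda_i$ be the linear polynomial that is one at $y_i$ and zero at the other points, and let $z_i=\nabla\Lambda_i$. Then $\theta_i=\Lambda_i(x_k+d_k)$, $\|z_i\|=1/\sigma_i$ and $\sum_{i=0}^nz_i=0$. Linear functions are interpolated exactly, so

$$v=\sum_{i=1}^n\{v^T(y_i-y_0)\}\,z_i,\qquad v\in\mathbb R^n.\tag{3.1}$$

When $x_k+d_k$ replaces $y_t$, the new gradients, before any exchange of labels, are

$$z_t^+=z_t/\theta_t,\qquad z_i^+=z_i-(\theta_i/\theta_t)\,z_t,\quad i\ne t.\tag{3.2}$$

Every step has $\theta_t\ne0$, so the simplex stays nondegenerate.

An alternative step is $d_k=\pm\rho z_t/\|z_t\|$. Let $\Pi$ be the orthogonal projection onto the complement of $z_t$. Because $\theta_0=1+z_0^Td_k$ and $\theta_i=z_i^Td_k$ for $i\ge1$, formula (3.2) becomes

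$$z_t^+=d_k/\rho^2,\qquad z_0^+=\Pi z_0-z_t^+,\qquad z_i^+=\Pi z_i,\quad i\ne0,t.\tag{3.3}$$

**Lemma 1** If $\sum_{i=1}^n\|y_i-y_0\|\le D\rho$ with $D\ge1$, and if $\rho\|z_i\|\le Z$ for every $i$, then

$$\|g_k-\nabla F(x_k)\|\le2D^2Z\,\{\omega(\rho)+\rho\|G_k\|\}.$$

**Proof** Put $v=g_k-\nabla F(x_k)$. The interpolation conditions and the mean value theorem give

$$|v^T(y_i-y_0)|\le\|y_i-y_0\|\,\{\omega(D\rho)+\tfrac12D\rho\|G_k\|\}.$$

Subadditivity gives $\omega(D\rho)\le2D\omega(\rho)$. The result follows from (3.1). QED

## 4. Upper bounds on distances between interpolation points

We note first that *a run of consecutive attempts in one stage, with no successful trust region step, has length at most $3n+5$*. Indeed, between any two of its trust region attempts a beta step is taken, because otherwise the stage would end. Each of these steps deletes an element of $\mathcal B$, and $\mathcal B$ is not reset. Therefore the run has at most $n+1$ trust region attempts, and conditions 1 and 2 give the assertion.

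We define the constants

$$T=2\tau_\beta+2,\qquad b=\max\{\nu,\ \beta,\ 3n+6,\ nT\},\qquad D=11\,n\,b.\tag{4.1}$$

**Lemma 2** The bound $\sum_{i=1}^n\|y_i-y_0\|\le D\rho$ holds at every attempt.

**Proof** Put $\delta_i=\|y_i-y_0\|/\rho$ and $\Gamma=\sum_{i=1}^n\delta_i$. A step gives $\delta_t^+\le1$ and $\delta_i^+\le\delta_i+1$ for the other indices, so

$$\Gamma^+\le\Gamma+n-\delta_t.\tag{4.2}$$

If $i\notin\mathcal B$, then $y_i$ has been replaced since $\mathcal B$ was last reset, and the opening remark gives $\delta_i\le3n+6$. At the end of a stage, $\delta_i\le\beta$ holds for $i\in\mathcal B$. Hence every stage, including the first, begins with $\Gamma\le10nb$.

By conditions 1, 2 and 4, a run of attempts in one stage with no beta attempt contains at most $\tau_\beta$ trust region attempts and $\tau_\beta+1$ alpha attempts. Its length is therefore at most $T-1$. Thus $\Gamma\le10nb+nT$ holds up to the first beta attempt of the stage.

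Now consider any beta attempt. If $\Gamma\le nb$, then $\Gamma\le nb+nT$ holds up to the next one. If $\Gamma>nb$, then the greatest $\delta_i$ exceeds $b$, so its index is in $\mathcal B$ and the attempt is taken. By (4.2), this step reduces $\Gamma$ by at least $n(T-1)$, and the attempts before the next beta attempt add at most that amount. Induction gives $\Gamma\le10nb+nT\le D$ throughout the stage. QED

## 5. Upper bounds on gradients of Lagrange functions

A trust region step can increase $\max_i\|z_i\|$ by a power of $n$. An alpha step removes only one large gradient, and need not reduce the maximum appreciably. We therefore consider all subsets of the gradients together. Let

$$H=(11D)^{\tau_\alpha+1},\qquad Z=(n/\alpha)\,H^{2+\log n},\tag{5.1}$$

where logarithms are natural unless a base is shown.

**Lemma 3** The bounds $\rho\|z_i\|\le Z$, $i=0,\dots,n$, hold at every attempt.

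**Proof** Put $P=n/\alpha$ and $u_i=\rho z_i/P$. For $I\subset\{0,\dots,n\}$ let $w(I)=\|\bigwedge_{i\in I}u_i\|$. This is the $|I|$-dimensional volume of the parallelotope spanned by these vectors, with $w(\emptyset)=1$. We define

$$U_q=\max\{w(I):|I|\le q\}\ge1,\qquad q=1,\dots,n+1.$$

Hadamard's inequality gives $U_q\le U_1^q$. Also $U_{n+1}=U_n$, because $n+1$ vectors in $\mathbb R^n$ are dependent. An exchange of labels does not alter $U_q$, and a reduction in $\rho$ does not increase it. We examine the other operations in turn.

*Trust region steps.* The identity $d_k=\sum_{i\ge1}\theta_i(y_i-y_0)$, Lemma 2 and (2.1) give $1/|\theta_t|\le2D$. Further, $|\theta_0|\le1+n|\theta_t|$, so $\sum_{i\ne t}|\theta_i/\theta_t|\le2n-1+2D$.

If $t\in I$, then (3.2) gives $w^+(I)=w(I)/|\theta_t|$. If $t\notin I$, we expand the exterior product of the vectors (3.2). Terms that contain $u_t$ twice vanish, which leaves

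$$w^+(I)\le\Big(1+\sum_{i\in I}|\theta_i/\theta_t|\Big)U_{|I|}.$$

Since $n\le D$, the two cases give

$$U_q^+\le4D\,U_q.\tag{5.2}$$

*Alternative steps.* Let $V_q$ be the greatest value of $\|\bigwedge_{i\in I}\Pi u_i\|$ subject to $t\notin I$ and $|I|\le q$. By (3.3), the vector $u_t^+$ has length $1/P$ and is orthogonal to the range of $\Pi$. Hence $w^+(I)$ is at most $V_q/P$ if $t\in I$, at most $V_q+V_q/P$ if $I$ contains $0$ but not $t$, and at most $V_q$ otherwise. Orthogonal projection does not increase volumes, so

$$U_q^+\le(1+1/P)V_q\le(1+1/n)U_q.\tag{5.3}$$

*Alpha attempts.* If the attempt is declined, then $\|u_i\|\le1/n$ for $i\ge1$. Hence $\|u_0\|\le1$, and every $U_q$ is one.

If it is taken, then $\|u_t\|>1/n$ and $\|u_t\|\ge\|u_i\|$ for $i\ge1$. Hence $\|u_0\|\le n\|u_t\|$ and $U_1\le n\|u_t\|$. The identity $w(I\cup\{t\})=\|u_t\|\,\|\bigwedge_{i\in I}\Pi u_i\|$ now gives

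$$V_q\le U_{q+1}/\|u_t\|\le nU_{q+1}/U_1\le nU_{q+1}^{\,q/(q+1)}.$$

Thus, whether the attempt is taken or not,

$$U_q^+\le2n\,U_{q+1}^{\,q/(q+1)},\qquad q=1,\dots,n.\tag{5.4}$$

Every stage begins with an alpha attempt. Therefore at most $\tau_\alpha$ trust region steps are taken between consecutive alpha attempts, and $\mathcal B$ is reset at most $\tau_\alpha$ times in the same stage between them. It follows that at most $(\tau_\alpha+1)n$ beta steps are taken there. The factors in (5.2), (5.3) and (5.4) therefore have a product of at most

$$2n\,(4D)^{\tau_\alpha}\exp(\tau_\alpha+1)\le H.$$

Put $A_q=q^{-1}\log U_q$, and let a bar denote the value just before an alpha attempt. From the end of that attempt until the start of the next alpha attempt, we have

$$A_q\le\bar A_{q+1}+q^{-1}\log H\quad(q\le n),\qquad A_{n+1}=\frac n{n+1}A_n.\tag{5.5}$$

Let $h_q=1+\sum_{i=q}^n1/i$, so that $h_{n+1}=1$. We claim that $A_q\le h_q\log H$ holds always, for $q=1,\dots,n+1$. It holds initially, because $A_q\le\log U_1\le\log\nu\le\log H$. It is preserved by (5.5), because $h_q=h_{q+1}+1/q$ and $nh_n/(n+1)=1$. Finally, $h_1\le2+\log n$, so $\rho\|z_i\|\le PU_1\le Z$. QED

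## 6. Weak convergence

The next lemma needs neither smoothness of $F$ nor a bound on $G_k$. We include Powell's argument in order to make this clear.

**Lemma 4** Every stage is finite.

**Proof** An infinite stage would have infinitely many successful steps, by the opening remark of Section 4. Their predicted reductions $R_k$ would tend to zero, because $F$ is bounded below. By (2.1), every $\eta_k$ of the stage would then be zero. Hence eventually the model is a fixed quadratic $Q$, with second derivative matrix $G$, and the trust region steps are exact.

If $G$ has an eigenvalue $\lambda<0$, then $R_k\ge\frac12|\lambda|\rho^2$, which is a contradiction. Suppose therefore that $G$ is positive semidefinite. The component of $\nabla Q$ in the null space of $G$ is a constant vector, and $R_k$ is at least $\rho$ times its length, so it is zero. Thus $Q$ has a minimizer.

Comparison with steps along $-g_k$ shows that $R_k\to0$ implies $g_k\to0$ on the successful steps. Eventually, therefore, the trust region of such a step contains a minimizer of $Q$, and the exact step reaches one. No later attempt of the stage can have $R_k>0$, which is a contradiction again. QED

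It follows that $\rho_k\to0$, and that $\Omega_j$, the greatest $\|G_k\|$ of the $j$-th stage, is finite. We put

$$\varepsilon_j=\omega(r_j)+r_j\Omega_j,\qquad c=2D^2Z,\qquad K=10\,c\max\{1,\gamma\}.\tag{6.1}$$

If the parameters and $\nu$ are fixed, then $D=O(n^2)$, so (5.1) gives $K=n^{O(\log n)}$. The same is true if $\nu$ is bounded by a polynomial in $n$.

**Lemma 5** If a trust region attempt of the $j$-th stage has $\|\nabla F(x_k)\|>0.8K\varepsilon_j$, then it is successful, and it reduces $F$ by at least $\frac12r_j\|\nabla F(x_k)\|$.

**Proof** We write $\rho=r_j$, $\varepsilon=\varepsilon_j$ and $a=\|\nabla F(x_k)\|$. Lemmas 1–3 bound the error in the model gradient by $c\varepsilon$ throughout the stage. Hence every step that is taken in the stage satisfies

$$|Q_i(x_i+d_i)-F(x_i+d_i)|\le\rho\{c\varepsilon+\omega(\rho)+\tfrac12\rho\Omega_j\}\le2c\rho\varepsilon.\tag{6.2}$$

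Further, $\|g_k\|\ge a-c\varepsilon>7\rho\Omega_j$. Comparison with the step $-\rho g_k/\|g_k\|$ gives

$$R_k\ge\rho\|g_k\|-\tfrac12\rho^2\Omega_j\ge\rho(a-2c\varepsilon)>\tfrac34\rho a>6c\rho\varepsilon\max\{1,\gamma\}.\tag{6.3}$$

A step shorter than $\frac12\rho$ reduces $Q_k$ by less than $\frac12\rho\|g_k\|+\frac18\rho^2\Omega_j$, which is below the first bound in (6.3). Also $R_k>\gamma\eta_k$, by (6.2) and (6.3). Thus the step is taken. By (6.2) and (6.3) again, it reduces $F$ by at least $\frac23R_k>\frac12\rho a$. QED

The last trust region attempt of a stage is unsuccessful, and at most one step is taken after it. Lemma 5 therefore shows that the final centre $x_j^*$ of the $j$-th stage satisfies

$$\|\nabla F(x_j^*)\|\le0.8K\varepsilon_j+\omega(r_j)\le K\varepsilon_j.\tag{6.4}$$

In particular, $\liminf r_j\Omega_j=0$ implies $\liminf\|\nabla F(x_k)\|=0$.

## 7. Strong convergence

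Let $a_j$ be the greatest value of $\|\nabla F(x_k)\|$ in the $j$-th stage, and let $\Delta_j$ be the total reduction in $F$ during that stage.

**Theorem 1** Let any algorithm of Section 2 be applied to a function $F$ that is bounded below and has a uniformly continuous gradient on $X$. Then, with $K$ given by (4.1), (5.1) and (6.1),

$$a_j\le K\{\omega(r_j)+r_j\Omega_j\}+\omega(s)+6\Delta_j/s\tag{7.1}$$

holds for every $j$ and every $s>0$. Consequently

$$\limsup_{k\to\infty}\|\nabla F(x_k)\|\le K\limsup_{k\to\infty}\rho_k\|G_k\|,\tag{7.2}$$

so $\nabla F(x_k)\to0$ whenever $\rho_k\|G_k\|\to0$.

If in addition $\omega(s)\le\Phi s$ for all $s$ and $\|G_k\|\le\Omega$ for all $k$, then

$$\Big(\sum_{j=1}^\infty a_j^2\Big)^{1/2}\le2K(\Phi+\Omega)\rho_1+5\,\big\{\Phi\,(F(x_1)-\inf\nolimits_XF)\big\}^{1/2}.\tag{7.3}$$

**Proof** Let attempt $k$ be in the $j$-th stage, and put $\rho=r_j$ and $N=\lceil s/\rho\rceil$. Every attempt $i$ of this stage with $|i-k|\le N+2$ has $\|x_i-x_k\|\le s+3\rho$. Hence

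$$\|\nabla F(x_i)\|\ge a:=\|\nabla F(x_k)\|-\omega(s)-3\omega(\rho).$$

If $a\le0.8K\varepsilon_j$, then $\|\nabla F(x_k)\|\le K\varepsilon_j+\omega(s)$, which is sufficient.

Otherwise, by Lemma 5, every trust region attempt in this range is successful. The last trust region attempt of the stage is unsuccessful, and its number is at least $k-2$, so its number exceeds $k+N+2$. Thus the attempts $k,\dots,k+N+2$ all belong to the stage. They include at least $N/3$ trust region attempts, each of which reduces $F$ by at least $\frac12\rho a$. It follows that $\Delta_j\ge N\rho a/6\ge sa/6$. This proves (7.1).

The sum of the numbers $\Delta_j$ is at most $F(x_1)-\inf_XF$, so $\Delta_j\to0$. We let $j\to\infty$ in (7.1) and then let $s\to0$, which gives (7.2).

Under the additional assumptions, the best choice of $s$ gives

$$a_j\le K(\Phi+\Omega)r_j+5(\Phi\Delta_j)^{1/2}.$$

The triangle inequality in $\ell^2$ now gives (7.3). QED

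## 8. Limits to further improvement

We begin with four examples that have $n=1$. They use Powell's values $\alpha=0.1$, $\beta=5$, $\gamma=0.01$, $\tau_\alpha=1$ and $\tau_\beta=5$.

*The condition $\rho_k\|G_k\|\to0$ cannot be replaced by $\rho_k\|G_k\|\le2\lambda$, however small $\lambda>0$ may be.* Let $F(x)=\lambda\sin x$, $y_0=0$ and $y_1=\rho_1=\frac12$. Always choose

$$G_k=2\{F(y_1)-F(y_0)\}/(y_1-y_0)^2\ge0,$$

which gives $g_k=0$. All trust region and alpha attempts are declined, and each stage after the first takes one beta step. Thus $|y_1-y_0|\ge\rho_k$, so $\rho_kG_k\le2\lambda$. Also $|x_k|\le1/18$, so $F'(x_k)>0.99\lambda$.

*Uniform continuity cannot be replaced by continuity.* Apply an algorithm with $G_k=0$ to $1/(1+e^x)$. Theorem 1 implies $x_k\to\infty$, so the points where values are calculated have no finite limit point. Add a bounded smooth function that is zero and has derivative one at each of these points. The calculation is unchanged, but now $F'(x_k)\to1$.

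*There is no uniform rate of convergence in terms of $k$.* Let $\chi$ be a smooth function of compact support with $\chi(x)=-x$ on $[-1,1]$. Take $F(x)=\sin(2\pi x)/(2\pi)+\chi(x/N)$, $y_0=0$, $y_1=-1$, $\rho_1=1$ and $G_k=0$. The first stage visits $0,1,\dots,N$, where $F'=1-1/N$. The bounds on $F$ and $F''$ are independent of $N$.

*In (7.3), the numbers $a_j$ can exceed any given nonnegative square summable sequence $b_j$.* Let $f=-F'$ be continuous and piecewise linear, with slopes $0$ and $\pm1$. Put $r_0=10r_1$, and let $f=2r_0$ for $x\le0$. The $j$-th section of its graph rises from $2r_{j-1}$ to $b_j+2r_{j-1}$ and stays there for a length $r_j$. It then falls to $2r_j$ and stays there for a length $4r_j$. Let $f$ be zero beyond all the sections if their total length is finite. The integral over the $j$-th section is $O(b_j^2+r_j^2)$, so $F$ is bounded below.

Start from $y_0=0$ and $y_1=-r_1$. In the $j$-th stage use $G_k=0$ until both points are in the last flat piece of the $j$-th section. Then choose $G_k=4$, which gives $g_k=0$ and ends the stage. The next stage starts with a beta step to the right, whose error is $22\rho^2$. The steps with $G_k=0$ have $R_k\ge2\rho^2$ and errors of at most $\rho^2$, so they are successful. One of them reaches the top of the section, which gives $a_j>b_j$.

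The remaining question is the size of $K$.

**Theorem 2** Let the parameters be fixed, with $\alpha\le\frac12$, $\beta\ge2$ and $\tau_\alpha\ge2$. There is an absolute constant $C$ with the following property. For every sufficiently large $n$, there exist a smooth function $F$ of compact support with $\|\nabla^2F\|\le C$, and a calculation that obeys all the rules of Section 2 with $\rho_1=\nu=2$ and $\|G_k\|\le1$, such that some stage $J$ has

$$r_J\le n^{-(\log_2n)/20},\qquad\Delta_J=0,\qquad\|\nabla F(x_J^*)\|\ge\tfrac12.$$

Hence, for these parameters, the least constant that is valid in (6.4), or in (7.1), when $\nu=2$ is $n^{\Theta(\log n)}$.

**Proof** We choose the points first, supposing that every trust region step that is taken is successful and that alternative steps never move the centre. Then we supply function values and models that make this so, and finally we construct $F$. Inequalities are asserted for large $n$.

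*The initial simplex.* Let $L$ be the greatest integer with $4^L\le\sqrt n/8$. Put

$$N=4^L,\qquad M=2^L,\qquad m=n+1-N,\qquad\mu=2/\sqrt m,\qquad\phi=2\mu,$$

so that $\mu N\le\frac12$. We write $\mathbb R^n$ as an orthogonal sum $E\oplus W$, where $E=\{x\in\mathbb R^m:\sum_ax_a=0\}$ and $W=\mathbb R^N$. The component of a point in $W$ is called its *height*.

The $m$ *frame points* $f_a\in E$ are the projections of the coordinate vectors of $\mathbb R^m$. Their barycentric coordinate functions on $E$ are $\lambda_a(x)=x_a+1/m$. The other $N$ interpolation points are called *outer*. Initially they are the coordinate vectors of $W$, and the centre is $f_1$.

Choose $v\in E$ with $\|v\|=\frac32$, whose components have equal moduli except for at most one zero. Then $|\lambda_a(\sigma v)|\le\mu$ holds for $|\sigma|\le1$. In the first stage the frame points are never replaced, and every outer point has the form $\sigma v+w$ with $|\sigma|\le1$ and $w\in W$.

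The Lagrange functions of the outer points vanish on $E$, so their gradients are in $W$. If $\pi$ is the projection onto $E$, then the Lagrange function of $f_a$ is

$$\lambda_a(\pi x)-\sum_{i\ \rm outer}\lambda_a(\pi y_i)\,\Lambda_i(x).$$

Its gradient therefore satisfies

$$\|z_a\|\le1+\tfrac12\max_{i\ \rm outer}\|z_i\|.\tag{8.1}$$

Initially the outer gradients are orthonormal, and $\|z_a\|^2=1-1/m+N/m^2\le1$. All distances between the points are at most $\sqrt2$. Thus $\nu=2$ is valid, and the first alpha attempt is declined.

*The first stage.* Let $\sigma v+w$ be an outer point other than the centre, let $|\sigma'|\le1$, and let $\theta$ be $\phi$ or $2\phi$. The point $\sigma'v+\theta w$ has barycentric coordinate $\theta$ on that outer point and zero on the other outer points. Its coordinate on $f_a$ is $\lambda_a(\sigma'v)-\theta\lambda_a(\sigma v)$, whose modulus is less than $\phi$. A trust region step to $\sigma'v+\theta w$ therefore replaces $\sigma v+w$. By (3.2), it divides the gradient of that point by $\theta$ and does not alter the other outer gradients.

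The stage has $L$ rounds. Each outer point is *active* or *retired*, and initially all are active. The following properties hold at the start of round $\ell$.

- There are $N/2^{\ell-1}$ active points. Their heights are $(2\phi)^{\ell-1}$ times distinct coordinate vectors.
- The gradients of the active points are mutually orthogonal and have a common length $\zeta\ge1$.
- The gradients of the retired points have length at most $\frac12$.

We divide the active points into ordered pairs, making sure that the first point of the first pair is not the centre. For each pair in turn, with heights $w'$ and $w''$, we take three steps:

1. A trust region step to $\phi w'$, which replaces the first point.
2. A trust region step to $\sigma'v+2\phi w''$, which replaces the second point.
3. An alpha step, which replaces the first point again. The new point is retired.

We use $\sigma'=1$ in the first $L-1$ rounds. The last round has $M$ pairs, for which we use $\sigma'=-1+ih$, $i=0,\dots,M-1$, where $h=(2\phi)^{L/2}$. The choice of $L$ gives

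$$Mh=(32/\sqrt m)^{L/2}=n^{-(1/16-o(1))\log_2n}.\tag{8.2}$$

The very first step has length $(1-1/m+\phi^2)^{1/2}$, and the other trust region steps have length $\frac32+o(1)$. All these lengths are in $[1,2]$, as required. A beta attempt is made after each trust region step. It is declined, because every distance from the centre is at most $\sqrt{13}+o(1)<\beta\rho_1$.

We verify that the alpha step is the one stated. After steps 1 and 2 the two gradients of the pair have lengths $\zeta/\phi$ and $\zeta/(2\phi)$, and the second point is the centre. Active points that have not been treated in this round have gradients of length $\zeta$. By induction, those that have been treated have gradients of length

$$\zeta^+=\{\zeta^2/(4\phi^2)+\tfrac14\}^{1/2}<\zeta/\phi.$$

By (8.1), the frame gradients have length at most $1+\zeta/(2\phi)<\zeta/\phi$. Hence the first point is selected, and the step is taken because $\phi/\zeta<2\alpha$.

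This step $d$ lies in $W$ and is parallel to the gradient of the first point. By (3.3), it subtracts $d/4$ from the gradient of the centre, whose length becomes $\zeta^+$. The other active gradients are unchanged, and they remain orthogonal to it. The retired gradients are projected, and the new one has length $\frac12$. Thus the three properties hold at the start of the next round.

After the last round we make a trust region attempt with $d_k=0$ and then a beta attempt. Both are declined, so the stage ends. The active points now form a *cluster*

$$c_i=(-1+ih)v+h^2w_i,\qquad i=0,\dots,M-1,$$

where the vectors $w_i$ are orthonormal. The centre is $x^*=c_{M-1}$. Every other point that has been used so far is at distance greater than one from $x^*$.

*The later stages.* Let $J$ be the greatest integer with $r_J\ge2Mh$. By (8.2), $r_J$ satisfies the bound of the theorem and $J=O(\log^2n)$. In particular, $J\le M-2$.

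In stages $2,\dots,J$ every trust region attempt uses $d_k=0$ and is declined. Each of these stages needs only its initial alpha attempt. The cluster points are within distance $2Mh$ of $x^*$, so beta steps do not replace them. Hence at least two of them other than $x^*$, say $c_a$ and $c_b$, survive to the end of stage $J$. Every step of these stages is orthogonal to $c_a-x^*$ and to $c_b-x^*$.

A nontrivial linear combination of these two vectors has no component in $E$. It is nonzero, because the vectors $w_i$ are independent. Let $\xi\in W$ be this combination, normalized to length one. Then $\xi^T(x-x^*)=0$ holds at every new point $x$ of stages $2,\dots,J$, and $|\xi^T(c_i-x^*)|\le2h^2$ holds for every $i$.

*Values and models.* The points reached by trust region steps are distinct from one another and from the other points of the first stage, as their heights show. They also differ from the new points of later stages, whose distances from $x^*$ are in $[2Mh,0.2]$. We give the $i$-th of them the value $-(\delta_1+\dots+\delta_i)$, where each $\delta_i$ is positive. All other points get the value zero, so alternative steps do not move the centre.

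We use models of the form

$$Q_k(x)=F(x_k)+\sum_{i=1}^n\{F(y_i)-F(x_k)\}\,\Lambda_i(x)^2+\kappa\,\Lambda_{i'}(x)\Lambda_{i''}(x),\tag{8.3}$$

where $i'$ and $i''$ are distinct nonzero indices. These models interpolate the values and have $g_k=0$. Any step in the trust region with $R_k\ge0$ is therefore admissible.

The new point of the $i$-th trust region step has at least two nonzero barycentric coordinates away from the centre, because its frame coordinates are small and sum to $1-\theta$. We can therefore choose $i'$, $i''$ and $\kappa$ so that $R_k=2\delta_i$. At that time $\eta_k$ depends only on $\delta_1,\dots,\delta_{i-1}$, and we choose $\delta_i>\gamma\eta_k$. The step is then taken and is successful. The first step makes $\eta_k$ positive, so the special rule does not apply in the first stage.

For all other steps we use $\kappa=0$, except that we keep the previous model when the special rule requires it. These models are least at the centre, so $d_k=0$ is an exact trust region step. Finally, multiplying all the values and models by one positive number $\epsilon$ preserves every rule.

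*The objective function.* Let $\psi$ be a smooth radial function, with a profile that is independent of $n$, that is one for $\|x\|\le\frac12$ and zero for $\|x\|\ge1$. Put

$$F_0(x)=\psi(x-x^*)\,\xi^T(x-x^*)-\sum_{i=0}^{M-2}\xi^T(c_i-x^*)\,\psi\big(2(x-c_i)/h\big).$$

The terms of the sum have disjoint supports, which lie within distance $2Mh$ of $x^*$ and exclude $x^*$. Their coefficients are at most $2h^2$ in modulus. Hence $\|\nabla^2F_0\|$ is bounded by an absolute constant, and $\nabla F_0(x^*)=\xi$.

Further, $F_0$ vanishes at every point that is used in the first $J$ stages. It vanishes at the cluster points by construction. It vanishes at the other points of the first stage because they are far from $x^*$. It vanishes at the later points because they satisfy $\xi^T(x-x^*)=0$ and lie outside the small supports.

Let $F_1$ be a smooth function of compact support that takes the finitely many values assigned above. For sufficiently small $\epsilon$, the function $F=F_0+\epsilon F_1$ and the scaled models have all the stated properties. After stage $J$ the calculation can be continued with $G_k=0$.

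Because $\varepsilon_J\le(C+1)r_J$, a constant that is valid in (6.4) is at least $1/\{2(C+1)r_J\}$. The same applies to (7.1), by letting $s\to0$. The matching upper bound is given in Section 6. QED

The construction takes two trust region steps for each alpha step. We do not know the true order of $K$ when $\tau_\alpha=1$, although the upper bound applies to that case.

## 9. Increases in the trust region radius

The third example of Section 8 shows that the rules have to be changed if a rate of convergence in terms of $k$ is required. We fix $0<p\le1$ and make two changes:

- In the test (2.1), $\eta_k$ is replaced by $\max\{\eta_k,\rho^{1+p}\}$.
- A stage also ends immediately after its $S$-th successful step, where $S=2n\tau_\alpha$. In that case the next radius is $10\rho$.

We continue to write $r_j$ for the radius of the $j$-th stage.

**Theorem 3** Let a modified algorithm be applied to a function $F$ that is bounded below and satisfies $\omega(s)\le\Phi s^p$ on $X$, and let $\|G_k\|\le\Omega\rho_k^{\,p-1}$ for all $k$. Then

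$$\sum_{k=1}^\infty\|\nabla F(x_k)\|^{1+1/p}<\infty.$$

In particular, only $O(\epsilon^{-1-1/p})$ attempts of the entire infinite calculation have $\|\nabla F(x_k)\|\ge\epsilon$.

**Proof** By the opening remark of Section 4, every stage has at most $B=S(3n+6)$ attempts. Lemma 2 remains true, because a stage that follows an increase begins with $\Gamma\le D/10\le10nb$.

In the proof of Lemma 3, let $Y_q=\max\{0,A_q-h_q\log H\}$. When the radius is not increased, (5.5) gives $Y_q\le\bar Y_{q+1}$ for $q\le n$, and $Y_{n+1}=nY_n/(n+1)$. Thus $\max_qY_q$ does not grow, and $2n$ alpha attempts multiply it by at most $\{n/(n+1)\}^{n+1}<\frac12$. An increase in the radius adds at most $\log10$ to it, and is preceded by at least $2n$ alpha attempts in the same stage. Hence $Y_q\le2\log10$ always holds, and Lemma 3 is true with $100Z$ instead of $Z$.

We now put $K'=100K$ and $\varepsilon_j=(\Phi+\Omega+1)r_j^p$. Because $\rho^{1+p}\le\rho\varepsilon_j$, the proof of Lemma 5 applies with these quantities. So does (6.4), for every stage that ends with a reduction in the radius.

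Let $v_j$ be the gradient norm at the first centre of the $j$-th stage, divided by $\varepsilon_j$. During the stage the gradient changes by at most $B\varepsilon_j$. Therefore $v_{j+1}\le10^{-p}(v_j+B)$ holds after an increase, and $v_{j+1}\le10K'$ holds after a reduction. It follows that $v_j$ is at most

$$\bar v=\max\{v_1,\ 10K',\ B/(10^p-1)\}.$$

Hence every centre satisfies

$$\|\nabla F(x_k)\|\le(\bar v+B)(\Phi+\Omega+1)\,\rho_k^{\,p}.\tag{9.1}$$

A stage that ends with an increase reduces $F$ by at least $0.1\gamma r_j^{1+p}$, and it gives $r_{j+1}^{1+p}\le100r_j^{1+p}$. Any other stage gives $r_{j+1}^{1+p}\le0.1r_j^{1+p}$. Thus every partial sum $\Sigma$ of the numbers $r_j^{1+p}$ satisfies

$$\Sigma\le\rho_1^{1+p}+1000\,\{F(x_1)-\inf\nolimits_XF\}/\gamma+0.1\,\Sigma.$$

The stages have bounded length, so $\sum_k\rho_k^{1+p}$ is finite. Inequality (9.1) completes the proof. QED

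The exponent $1+1/p$ is the one that is known for finding a single point with a small gradient by first order methods that use exact gradients (Cartis, Gould and Toint, 2017). In Theorem 3 it applies to all the iterates, although no derivatives are used, at most one value of $F$ is calculated for each attempt, and every decrease in $F$ is accepted.
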